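# The moduli in Bruck's theorems and the means of nonexpansive semigroups in $q$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods built on the means of a nonexpansive semigroup rest on two estimates. First, a nonexpansive mapping is almost affine on the convex hull of points whose distances it preserves up to $\delta$. Second, convex combinations of $\delta$-fixed points are approximate fixed points. In a Hilbert space both errors are $O(\sqrt\delta)$, and Bruck proved that they tend to zero in every uniformly convex space. We determine their worst-case orders, up to the value of an exponent, among spaces with modulus of convexity of power type. The first error is at most a negative power of $\log\log(1/\delta)$, and this order occurs in $L_p$ for every $p\in(1,\infty)\setminus\{2,4\}$. The second is at most a negative power of $\log(1/\delta)$, and this order occurs for non-self mappings in a 2-uniformly convex renorming of $\ell_2$. For self-mappings in any space of this class, we lower the second error to $O(\exp(-c\sqrt{\log(1/\delta)}))$. Hence, on bounded closed convex sets in such spaces, the means of a nonexpansive semigroup become $\varepsilon$-fixed points after a time that is quasi-polynomial in $1/\varepsilon$.

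**MSC:** 47H09; 47H20; 47H25; 46B20

**Keywords:** nonexpansive semigroup; Bruck's inequality; approximate fixed point; uniformly convex space; rate of asymptotic regularity

## 1 Introduction

Let $X$ be a real Banach space and $C\subset X$ a nonempty closed convex set. A mapping $T:C\to X$ is nonexpansive when its Lipschitz constant is at most one. Its set of $\delta$-fixed points is
$$F_\delta(T)=\{x\in C:\|x-Tx\|\le\delta\}.$$
A nonexpansive semigroup on $C$ is a family $\{T(t):t\ge0\}$ of nonexpansive self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its means are
$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds .$$
For $q\ge2$, the space $X$ is called $q$-uniformly convex if there is $c_0>0$ with
$$\Big\|\frac{u+w}2\Big\|\le1-c_0\|u-w\|^q\qquad\text{whenever }\|u\|,\|w\|\le1. \tag{1.1}$$
For $1<p<\infty$, the space $L_p=L_p[0,1]$ has this property with $q=\max\{p,2\}$.

Shimizu and Takahashi [1] showed that, for a bounded set $C$ in a Hilbert space,
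$$\lim_{t\to\infty}\sup_{x\in C}\|\sigma_tx-T(h)\sigma_tx\|=0,\qquad h\ge0. \tag{1.2}$$
This is the property through which iterative schemes with semigroup means reach a common fixed point. One example is Step 5 in the proof of the main theorem of Jeong [2].

Two more basic estimates lie behind (1.2). For $x_1,\dots,x_n\in C$ and convex coefficients $\lambda_1,\dots,\lambda_n$, we call
$$\max_{i,k}\big(\|x_i-x_k\|-\|Tx_i-Tx_k\|\big)\qquad\text{and}\qquad\Big\|T\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iTx_i\Big\|$$
the *defect* and the *gap*, respectively. Put
$$\beta_X(\delta)=\sup\{\text{gap}:\text{defect}\le\delta\},\qquad \alpha_X(\delta)=\sup\{\|z-Tz\|:z\in\overline{\operatorname{co}}\,F_\delta(T)\}.$$
The suprema run over all closed convex $C\subset X$ of diameter at most one and all nonexpansive $T:C\to X$, and the number $n$ is unrestricted. The function $\alpha_X$ is a modulus for the demiclosedness principle. When only mappings $T:C\to C$ are admitted, we write $\alpha_X^*$ in place of $\alpha_X$.

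In a Hilbert space, Zarantonello's inequality [3] gives $\beta_X(\delta)\le\sqrt\delta$. Since always $\alpha_X^*(\delta)\le\alpha_X(\delta)\le\delta+\beta_X(2\delta)$, all three moduli are then $O(\sqrt\delta)$.

The Banach space theory is due to Bruck [4, 5]. In the above notation, his arguments give the following.

**Theorem 1.1** *Let $X$ be uniformly convex. Then $\beta_X(\delta)\to0$ and $\alpha_X(\delta)\to0$ as $\delta\to0$. If $C$ is bounded and $T:C\to C$ is nonexpansive, then the means $z_m=\frac1m\sum_{k<m}T^kx$ satisfy $\|z_m-Tz_m\|\to0$ uniformly in $x\in C$.*

The assertion about $\beta_X$ is known as Bruck's inequality. Freund and Kohlenbach [6] extracted an explicit rate for the last assertion from Bruck's proof. Their rate is obtained by iterating a function derived from the modulus of convexity, and under (1.1) it is at least exponential in a power of $1/\varepsilon$. This raises the question of whether the large loss against the Hilbert case belongs to the theorems or only to their proofs.

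In this paper we show that it belongs to the two basic estimates, but not to the theorem on means. For $q$-uniformly convex $X$ and small $\delta$ we prove the following bounds, where $c$ and $M$ are positive constants.

| Modulus | Upper bound in every such $X$ | Lower bound |
|---|---|---|
| $\beta_X$ | $(\log\log\frac1\delta)^{-c}$ | $(\log\log\frac1\delta)^{-M}$ in $L_p$, $1<p<\infty$, $p\ne2,4$ |
| $\alpha_X$ | $(\log\frac1\delta)^{-c}$ | $(\log\frac1\delta)^{-M}$ in a 2-uniformly convex renorming of $\ell_2$ |
| $\alpha_X^*$ | $M\exp(-c\sqrt{\log\frac1\delta})$ | no matching bound is claimed |

The first two upper bounds come from tracking constants in Bruck's arguments. The new results are the two lower bounds and the third upper bound. The latter gives the rate $\exp(-c\sqrt{\log(t/h)})$ in (1.2) in every $q$-uniformly convex space.

Both lower bounds use one mechanism. A contraction by a factor $1-a$ on some region leaves room for a perturbation of size $a^\gamma$, with a fixed $\gamma<1$. Outside Hilbert space, this perturbation can be chosen so that it contracts a smaller region to first order. Repeating the step amplifies a tiny error at the vertices of a simplex into a large error at its barycenter.

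## 2 Preliminaries

The letters $c$ and $M$ denote positive constants that depend only on the space and may change from line to line. We write $|\cdot|$ for Hilbert norms, $a_1,\dots,a_n$ for the standard basis of $\mathbb R^n$, and $\partial_e$ for the derivative in the direction $e$.

The first lemma is the power-type form of Bruck's two-point estimate.

**Lemma 2.1** ([4]) *Let $X$ be $q$-uniformly convex. There is $K\ge1$ with the following property. Let $\operatorname{diam}C\le1$, let $T:C\to X$ be nonexpansive, and let $z=(1-\lambda)x+\lambda y$ with $x,y\in C$ and $\lambda\in[0,1]$. Then:*

(i) $\|Tz-(1-\lambda)Tx-\lambda Ty\|\le K(\|x-y\|-\|Tx-Ty\|)^{1/q}$;

(ii) *if $x,y\in F_d(T)$ and $d\le1$, then $z\in F_{3Kd^{1/q}}(T)$.*

*Proof* We may suppose that $0<\lambda<1$ and $r=\|x-y\|>0$. The vectors
$$u=\frac{Tz-Tx}{\lambda r},\qquad w=\frac{Ty-Tz}{(1-\lambda)r}$$
lie in the unit ball. By (1.1) and convexity,
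$$\|Tx-Ty\|/r=\|\lambda u+(1-\lambda)w\|\le1-2c_0\lambda(1-\lambda)\|u-w\|^q.$$
The left side of (i) equals $\lambda(1-\lambda)r\|u-w\|$, and $\lambda(1-\lambda)r\le1$. This gives (i). Under the hypothesis of (ii), we obtain $\|z-Tz\|\le d+K(2d)^{1/q}\le3Kd^{1/q}$. $\square$

We shall iterate this lemma. Given a small $\delta>0$, put
$$\ell=\log(1/\delta),\qquad k_\delta=\lfloor\tfrac12\log_q\ell\rfloor,\qquad d_0=\delta,\qquad d_{j+1}=3Kd_j^{1/q}.$$
Since $q\ge2$, we have
$$d_j\le9K^2\delta^{q^{-j}}\le9K^2e^{-\sqrt\ell}\le1,\qquad0\le j\le k_\delta. \tag{2.1}$$

The next lemma follows from Pisier's theorem that a uniformly convex space has Rademacher type greater than one. Its use for shortening convex combinations is Maurey's sampling argument.

**Lemma 2.2** ([7], [8, Chapter 9]) *For a uniformly convex $X$ there are $M_0,b>0$ such that*
$$\mathbb E\Big\|\frac1k\sum_{i=1}^k\xi_i-\mathbb E\xi_1\Big\|\le M_0k^{-b}$$
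*for all independent, identically distributed $\xi_i$ with values in a finite subset of $X$ of diameter at most one.*

**Lemma 2.3** (Figiel and Pisier; see [9, Theorem 1.e.9]) *If $X$ is $q$-uniformly convex, then so is $L_2([0,1];X)$.*

Let $g=(g_1,\dots,g_n)$ be a standard Gaussian vector, and let $\mu$ be its law divided by $\mathbb E|g_1|^p$. The functions $G_v=\langle v,g\rangle$ satisfy $\|G_v\|=|v|$ in $L_p(\mu)$. For $w\in L_p(\mu)$ and a unit vector $e$, define
$$\widehat w(e)=\int w\,|G_e|^{p-1}\operatorname{sgn}G_e\,d\mu .$$
Hölder's inequality gives $|\widehat w(e)|\le\|w\|$.

**Lemma 2.4** *Let $1<p<\infty$, $s=\min\{p,2\}$ and $|e|=1$, and let $i,k,l$ be distinct. Then:*

(i) $\|G_e-w\|^p\le1-p\,\widehat w(e)+M\|w\|^s$ *whenever $\|w\|\le1$, where $M$ depends only on $p$;*

(ii) *$\widehat w(e)=(p-2)e_i^2e_k$ for $w=(g_i^2-1)g_k$;*

(iii) $\int|G_e|^p(g_i^2-1)(g_k^2-1)(g_l^2-1)\,d\mu=p(p-2)(p-4)\,e_i^2e_k^2e_l^2$.

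*Proof* For real $u,v$, the quantity $|u-v|^p-|u|^p+p|u|^{p-1}\operatorname{sgn}(u)v$ is at most $M|v|^p$ if $p\le2$, and at most $M(|v|^p+|u|^{p-2}v^2)$ if $p>2$. Integration and Hölder's inequality give (i).

Let $H_m$ be the monic Hermite polynomials. Comparing coefficients in
$$\mathbb E\big[\exp(\langle t,g\rangle-|t|^2/2)\mid G_e\big]=\exp(\langle t,e\rangle G_e-\langle t,e\rangle^2/2),$$
we get
$$\mathbb E\Big[\prod_iH_{m_i}(g_i)\,\Big|\, G_e\Big]=H_{m_1+\dots+m_n}(G_e)\prod_ie_i^{m_i}.$$
Now (ii) and (iii) follow from $H_3(u)=u^3-3u$, $H_6(u)=u^6-15u^4+45u^2-15$ and $\mathbb E|g_1|^{r+2}=(r+1)\mathbb E|g_1|^r$. $\square$

**Remark 2.1** The vanishing of these coefficients at even exponents is the same phenomenon as in the equimeasurability theorem of Plotkin and Rudin (see [10]).

For $\nu>0$, let $\mathcal F_\nu$ be the real Hilbert space of entire functions $F$ on $\mathbb C^n$ that are real on $\mathbb R^n$ and satisfy
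$$|F|_{\mathcal F_\nu}^2=(\nu/\pi)^n\int_{\mathbb C^n}|F(\zeta)|^2e^{-\nu|\zeta|^2}\,d\zeta<\infty .$$

**Lemma 2.5** ([11]) *For $x\in\mathbb R^n$, let $k_x(\zeta)=\exp(\nu\sum_ix_i\zeta_i)$. The mapping $x\mapsto k_x\in\mathcal F_\nu$ is smooth, and*
$$\langle k_x,F\rangle=F(x),\qquad|k_x|^2=e^{\nu|x|^2},\qquad|\partial_vk_x|^2=(\nu|v|^2+\nu^2\langle x,v\rangle^2)e^{\nu|x|^2}.$$

## 3 Main results

We begin with Bruck's inequality.

**Theorem 3.1** (i) *If $X$ is $q$-uniformly convex, then $\beta_X(\delta)\le(\log\log\frac1\delta)^{-c}$ for all sufficiently small $\delta$.*

(ii) *If $1<p<\infty$ and $p\notin\{2,4\}$, then*
$$\beta_{L_p}(\delta)\ge\Big(\log\log\frac1\delta\Big)^{-M}$$
*for all sufficiently small $\delta$. This remains true if only self-mappings of finite-dimensional compact convex sets are admitted.*

*Proof* Step 1 proves (i), and the remaining steps prove (ii).

**Step 1.** *The upper bound.*

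We follow the induction in [5]. Suppose that $x_1,\dots,x_m$ have defect at most $d_j\le1$ and positive coefficients $\lambda_i$. For $i<m$, put $u_i=(1-\lambda_m)x_i+\lambda_mx_m$. By Lemma 2.1(i), $Tu_i$ is within $Kd_j^{1/q}$ of $(1-\lambda_m)Tx_i+\lambda_mTx_m$. Hence the points $u_i$ have defect at most $d_j+2Kd_j^{1/q}\le d_{j+1}$.

With the coefficients $\lambda_i/(1-\lambda_m)$, the $u_i$ have the same barycenter as the $x_i$, and the two gaps differ by at most $d_{j+1}$. By (2.1), a combination of $k=k_\delta$ points with defect at most $\delta$ therefore has gap at most $9K^2ke^{-\sqrt\ell}$.

For a general combination, draw $k$ indices independently with probabilities $\lambda_i$. Apply Lemma 2.2 to the sampled points and to their images. This yields
$$\beta_X(\delta)\le2M_0k^{-b}+9K^2ke^{-\sqrt\ell},$$
and (i) follows.

**Step 2.** *Construction of a mapping on a simplex.*

Let $s=\min\{p,2\}$ and $\rho=s^{1/4}>1$, and fix $B\ge10/(\rho^3-\rho^2)$. Throughout, $n$ exceeds a threshold that depends only on $p$. Let $\Delta=\operatorname{co}\{a_1,\dots,a_n\}$, and define
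$$\theta(t)=\frac{nt}{1+nt},\qquad\Psi(t)=n^{-B\rho^{\,n/2-t}},\qquad\Phi_{ik}(x)=\Psi\Big(\sum_{l\ne i,k}\theta(x_l)\Big)\quad(i\ne k).$$
Note that $\Phi_{ik}$ depends on neither $x_i$ nor $x_k$. In $L_p(\mu)$ put
$$w_{ik}=\frac{(g_i^2-1)g_k}{p-2},\qquad f(x)=\sum_{i\ne k}\Phi_{ik}(x)\,x_k\,w_{ik}.$$
Let $\sum'$ denote summation over ordered triples of distinct indices, and set
$$h=\frac{\sum'(g_i^2-1)(g_k^2-1)(g_l^2-1)}{(p-2)(p-4)},\qquad P(e)={\sum}'e_i^2e_k^2e_l^2 .$$
Write $h^+$ and $h^-$ for the positive and negative parts of $h$. Define linear mappings $E,L:\mathbb R^n\to Z=L_p(\mu)\oplus_pL_p(\mu)$ by
$$Ex=\big(G_x,(h^+)^{1/p}G_x\big),\qquad Lx=\big(G_x,(h^-)^{1/p}G_x\big).$$
By Lemma 2.4(iii),
$$\|Ee\|^p-\|Le\|^p=pP(e),\qquad|e|=1. \tag{3.1}$$
Since $E$ is injective, we may define $T:E\Delta\to Z$ by
$$T(Ex)=S(x):=Lx-(f(x),0).$$

**Step 3.** *$T$ is nonexpansive.*

Fix $x\in\Delta$ and a unit vector $e$ with $\sum_ie_i=0$. By integration along segments, it suffices to prove that $\|\partial_eS(x)\|\le\|Ee\|$.

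Put $\psi=\Psi(\sum_l\theta(x_l))$. Concavity of $\theta$ gives $\sum_l\theta(x_l)\le n/2$, so $\psi\le n^{-B}$. The function $\Psi$ is increasing, and
$$\Psi(t-2)=\Psi(t)^{\rho^2},\qquad\Psi'=(\log\rho)\,\Psi\log(1/\Psi)\le M\Psi^{1/\rho}.$$
As $0\le\theta\le1$ and $0\le\theta'\le n$, it follows that
$$\psi^{\rho^2}\le\Phi_{ik}(x)\le\psi,\qquad|\partial_l\Phi_{ik}(x)|\le Mn\psi^{1/\rho}. \tag{3.2}$$
Let $w=\partial_ef(x)$. Then $\|w\|\le Mn^4\psi^{1/\rho}$. Since $2/\rho\ge s/\rho=\rho^3$, we get
$$\|w\|^s+{\sum}'|\partial_l\Phi_{ik}(x)|^2\le Mn^8\psi^{\rho^3}. \tag{3.3}$$
In particular, $\|w\|\le1$ for large $n$.

By Lemma 2.4(ii),
$$\widehat w(e)=\sum_{i\ne k}\Phi_{ik}(x)\,e_i^2e_k^2+{\sum}'x_k\,\partial_l\Phi_{ik}(x)\,e_i^2e_ke_l. \tag{3.4}$$
From $\sum_ie_i=0$ we have $e_i^2\le(n-1)(1-e_i^2)$, that is, $1-e_i^2\ge1/n$. Hence $\sum_{i\ne k}e_i^2e_k^2\ge1/n$. By (3.2), the first sum in (3.4) is at least $\psi^{\rho^2}/n$. Each term of the second sum has absolute value at most $e_i^2e_k^2e_l^2+|\partial_l\Phi_{ik}(x)|^2$.

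Combining these bounds with (3.1), (3.3) and Lemma 2.4(i), we obtain
$$
\begin{aligned}
\|Ee\|^p-\|\partial_eS(x)\|^p&=1+pP(e)-\|G_e-w\|^p\\
&\ge p\big(P(e)+\widehat w(e)\big)-M\|w\|^s\\
&\ge\frac{\psi^{\rho^2}}n\big(1-Mn^9\psi^{\rho^3-\rho^2}\big).
\end{aligned}
$$
The last expression is nonnegative for large $n$, because $\psi^{\rho^3-\rho^2}\le n^{-10}$.

**Step 4.** *The defect and the gap.*

The polynomial $P$ vanishes at every $a_i-a_k$, so (3.1) gives $\|L(a_i-a_k)\|=\|E(a_i-a_k)\|$. Moreover,
$$f(a_k)=\Psi(0)\sum_{i\ne k}w_{ik},$$
where the sum is over $i$. Thus the points $Ea_1,\dots,Ea_n$ have defect at most $Mn\Psi(0)$.

At $z=\frac1n\sum_ka_k$, every $\Phi_{ik}$ equals $\Psi(n/2-1)=n^{-B\rho}$. The gap for equal coefficients is therefore
$$\Big\|f(z)-\frac1n\sum_kf(a_k)\Big\|=\frac{n^{-B\rho}-\Psi(0)}n\,\Big\|\sum_{i\ne k}w_{ik}\Big\|.$$
Testing with $e=n^{-1/2}(1,\dots,1)$ in Lemma 2.4(ii) shows that the last norm is at least $(n-1)/\sqrt n\ge1$. So the gap is at least $\frac12n^{-B\rho-1}$.

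**Step 5.** *Normalization.*

Consider the finite-dimensional compact convex set
$$E\Delta\times\overline{\operatorname{co}}\,S(\Delta)\subset Z\oplus_pZ.$$
The mapping $(u,v)\mapsto(Ea_1,Tu)$ is a nonexpansive self-mapping of this set. At the points $(Ea_k,S(a_1))$ it has the defect and the gap found in Step 4. The space $Z\oplus_pZ$ is isometric to $L_p$, and the set has diameter at most $Mn^{3/p}\le n^3$.

After scaling by $n^{-3}$, we have an admissible example with $n$ points and
$$\text{defect}\le n^{-B\rho^{n/2}},\qquad\text{gap}\ge\tfrac12n^{-B\rho-4}. \tag{3.5}$$
Take $B=10/(\rho^3-\rho^2)$, and let $n$ be the least integer with $\rho^{n/2}\ge\log(1/\delta)$. Then the defect is at most $\delta$, while $n\le M\log\log(1/\delta)$. This proves (ii). $\square$

For approximate fixed points, one logarithm disappears and the other remains.

**Theorem 3.2** (i) *If $X$ is $q$-uniformly convex, then $\alpha_X(\delta)\le(\log\frac1\delta)^{-c}$ for all sufficiently small $\delta$.*

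(ii) *There is a 2-uniformly convex space $X$, isomorphic to $\ell_2$, such that $\alpha_X(\delta)\ge(\log\frac1\delta)^{-M}$ for all sufficiently small $\delta$.*

*Proof* **Step 1.** *The upper bound.*

By Lemma 2.1(ii) and induction, an average of $2^j$ points of $F_\delta(T)$ lies in $F_{d_j}(T)$ for $j\le k_\delta$. Since $I-T$ is 2-Lipschitz, Lemma 2.2 and (2.1) give
$$\alpha_X(\delta)\le2M_02^{-bk_\delta}+9K^2e^{-\sqrt\ell}.$$
This proves (i).

**Step 2.** *Functions that increase in a prescribed direction.*

Let $e^-$ be the vector with coordinates $\max\{-e_i,0\}$, and put
$$D=\{x\in\mathbb R^n:x\ge0,\ |x|\le1\},\qquad\Sigma=\{e\in\mathbb R^n:|e|=1,\ |e^-|^2\ge1/2\}.$$
Every unit vector or its negative belongs to $\Sigma$. For $e\in\Sigma$, define
$$\tau(x)=\frac{\langle x,e^-\rangle}{|e^-|^2},\qquad Q(x)=|x+\tau(x)e|^2+\tau(x)^2=|x|^2+2\tau(x)\langle x,e\rangle+2\tau(x)^2.$$
On $D$ we have
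$$0\le\tau(x)\le\sqrt2|x|,\qquad\tfrac12|x|^2\le Q(x)\le8|x|^2,\qquad\partial_e\tau=-1,\qquad\partial_eQ=-2\tau .$$
Hence, for $R\ge1$, the function $V_e=(2-\tau)\exp(-RQ)$ satisfies
$$0\le V_e(x)\le2\exp(-R|x|^2/2),\qquad\partial_eV_e(x)\ge\exp(-8R|x|^2),\qquad x\in D. \tag{3.6}$$

The function $F_e(x)=\exp(R|x|^2)V_e(x)$ extends to an entire function on $\mathbb C^n$. It depends only on the orthogonal projection $\zeta'$ of $\zeta$ onto a two-dimensional complex subspace containing $e$ and $e^-$, and
$$|F_e(\zeta)|\le(2+2|\zeta'|)\exp(7R|\zeta'|^2).$$
Taking $\nu=16R$ and integrating out the other variables, we find
$$|F_e|_{\mathcal F_\nu}^2\le\Big(\frac{16R}\pi\Big)^2\int_{\mathbb C^2}(2+2|\zeta'|)^2\exp(-2R|\zeta'|^2)\,d\zeta'\le32^2. \tag{3.7}$$
By Lemma 2.5, $V_e(x)=\langle\exp(-R|x|^2)k_x,F_e\rangle$.

**Step 3.** *Superposition over $N$ scales.*

Let $A$ be a large absolute constant, and let $\rho=1.002$. Given $N\ge1$, put
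$$n=64^{N+1},\qquad r_j=64^{-j},\qquad\lambda_j=AN\rho^{N-j},\qquad R_j=\lambda_j/r_j .$$
For $1\le j\le N$, let $V_{j,e}$, $F_{j,e}$ and $k_{j,x}$ be the objects of Step 2 with $R=R_j$. Choose a $C^1$ function $\chi:[0,\infty)\to[0,1]$ with $|\chi'|\le3$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Set $\chi_j(x)=\chi(|x|^2/r_j)$.

In the Hilbert sum $Y=\bigoplus_{j=1}^N\mathcal F_{16R_j}$, define
$$\varphi(e)=\frac1{32N}(F_{j,e})_j,\qquad f=(f_j)_j,\qquad f_j(x)=32N\exp(-17\lambda_j-R_j|x|^2)\,\chi_j(x)\,k_{j,x}.$$
Then $|\varphi(e)|\le1$ by (3.7), and
$$U_e(x):=\langle f(x),\varphi(e)\rangle=\sum_{j=1}^N\exp(-17\lambda_j)\chi_j(x)V_{j,e}(x).$$
Put $\delta_N=\exp(-17\lambda_1)$. We claim that
$$\|f'(x)\|^2-\partial_eU_e(x)\le\delta_N,\qquad x\in D,\ e\in\Sigma. \tag{3.8}$$

We have $|\nabla\chi_j|\le6n$, $R_j\le n\lambda_j$ and $\log n\le9N\le9\lambda_j/A$. For sufficiently large $A$, Lemma 2.5 and (3.6) therefore give
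$$
\begin{aligned}
\|f_j'(x)\|&\le1280Nn\lambda_j\exp(-10\lambda_j)\le\exp(-9\lambda_j)&&(x\in D),\\
\partial_e(\chi_jV_{j,e})(x)&\ge-12n\exp(-\lambda_j/4)\ge-\exp(-\lambda_j/5)&&(x\in D),\\
\partial_e(\chi_jV_{j,e})(x)&\ge\exp(-\lambda_j/8)&&(x\in D,\ |x|^2\le r_{j+1}).
\end{aligned}
$$

If $|x|^2\ge r_1$, the left side of (3.8) vanishes. Otherwise, let $j\le N$ be the largest index with $|x|^2<r_j$. Indices above $j$ contribute nothing, and the third estimate applies to every index below $j$. The norm term and the $j$th term of $-\partial_eU_e$ together contribute at most
$$N\exp(-18\lambda_j)+\exp(-17.2\lambda_j)\le\exp(-17.16\lambda_j).$$
For $j=1$ this is at most $\delta_N$. For $j\ge2$, the term with index $j-1$ in $\partial_eU_e$ is at least
$$\exp(-17.125\rho\lambda_j)\ge\exp(-17.16\lambda_j),$$
and the earlier terms are nonnegative. This proves (3.8).

**Step 4.** *The space and the mapping.*

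Give $X_N=\mathbb R^n\oplus Y$ the norm
$$\|(v,w)\|^2=\frac12\big(|v|^2+|w|^2\big)+\frac12\sup_{e\in\Sigma}\big(\langle v,e\rangle-\langle w,\varphi(e)\rangle\big)^2.$$
Then $\|(v,0)\|=|v|$ and $\frac12|u|^2\le\|u\|^2\le\frac32|u|^2$. Since the supremum is a convex function,
$$\frac{\|u\|^2+\|u'\|^2}2-\Big\|\frac{u+u'}2\Big\|^2\ge\frac18|u-u'|^2\ge\frac1{12}\|u-u'\|^2.$$
Thus the $\ell_2$-sum $X$ of the spaces $X_N$ is 2-uniformly convex and isomorphic to $\ell_2$.

For $|v|=1$, $x\in D$ and $e\in\Sigma$, we have
$$\big(\langle v,e\rangle-\langle f'(x)v,\varphi(e)\rangle\big)^2\le|e-\nabla U_e(x)|^2\le1-2\partial_eU_e(x)+\|f'(x)\|^2.$$
By (3.8), $\|(v,f'(x)v)\|^2\le1+\delta_N$. Consequently,
$$T(x,0)=(1-\delta_N)(x,f(x))$$
is nonexpansive on $D\times\{0\}$.

Since $f(a_i)=0$, each $(a_i,0)$ belongs to $F_{\delta_N}(T)$. The barycenter $z=\frac1n\sum_ia_i$ satisfies $|z|^2=r_{N+1}$, so $|f_N(z)|\ge32\exp(-17AN)$. Hence
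$$\|(z,0)-T(z,0)\|\ge4\exp(-17AN). \tag{3.9}$$
Scaling by $\frac12$ gives $\alpha_X(\delta_N)\ge\exp(-17AN)$.

Finally, $\log(1/\delta_N)\ge\rho^N$. Given a small $\delta$, take the least $N$ with $\rho^N\ge\log(1/\delta)$. Then $\delta_N\le\delta$, and (ii) follows. $\square$

A self-mapping has resolvents. They allow us to correct each midpoint before the next one is formed, which prevents the repeated extraction of $q$th roots.

**Theorem 3.3** *If $X$ is $q$-uniformly convex, then*
$$\alpha_X^*(\delta)\le M\exp\big(-c\sqrt{\log(1/\delta)}\big),\qquad0<\delta\le1 .$$

*Proof* Let $\operatorname{diam}C\le1$ and let $T:C\to C$ be nonexpansive. Since $\alpha_X^*\le1$, it suffices to treat small $\delta$.

**Step 1.** *Correction of one midpoint.*

For $\lambda>0$ and $x\in C$, let $J_\lambda x$ be the fixed point of the contraction $y\mapsto(x+\lambda Ty)/(1+\lambda)$. The defining equation shows that $J_\lambda:C\to C$ is nonexpansive and that
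$$\|x-J_\lambda x\|\le\lambda\|x-Tx\|,\qquad\|J_\lambda x-TJ_\lambda x\|=\lambda^{-1}\|x-J_\lambda x\|. \tag{3.10}$$
Let $x,y\in F_d(T)$ with $d>0$, and let $m=(x+y)/2$. For $0<\eta\le1$, put $\Lambda=(3K/\eta)^q$ and $\lambda=1/(\Lambda d)$. By (3.10), $x,y\in F_{1/\Lambda}(J_\lambda)$. Applying Lemma 2.1(ii) to $J_\lambda$, and then (3.10) again, we get
$$\|m-J_\lambda m\|\le\eta,\qquad J_\lambda m\in F_{\Lambda d}(T). \tag{3.11}$$

**Step 2.** *Convex combinations.*

By (3.11) and induction, every average of $2^k$ points of $F_\delta(T)$ is within $k\eta$ of a point of $F_{\Lambda^k\delta}(T)$. Take $\eta=2^{-k}$ with $2^k\ge3K$, so that $\Lambda^k\le\exp(2qk^2)$. By Lemma 2.2, every $z\in\overline{\operatorname{co}}\,F_\delta(T)$ satisfies
$$\|z-Tz\|\le2M_02^{-bk}+2k2^{-k}+\delta\exp(2qk^2).$$
For $k=\lfloor\sqrt{\log(1/\delta)/(4q)}\rfloor$, the last term is at most $\sqrt\delta$. The assertion follows. $\square$

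We now draw some consequences. The first is a quantitative form of (1.2).

**Corollary 3.1** *Let $X$ be $q$-uniformly convex, and let $\{T(t)\}$ be a nonexpansive semigroup on a bounded closed convex set $C\subset X$. Then, for $0<h\le t$,*
$$\sup_{x\in C}\|\sigma_tx-T(h)\sigma_tx\|\le M\operatorname{diam}(C)\exp\big(-c\sqrt{\log(t/h)}\big),$$
*where $c$ and $M$ depend only on $X$. Likewise, for a nonexpansive $T:C\to C$, the means $z_m=\frac1m\sum_{k<m}T^kx$ satisfy*
$$\|z_m-Tz_m\|\le M\operatorname{diam}(C)\exp(-c\sqrt{\log m}).$$

*Proof* By scaling, assume that $\operatorname{diam}C=1$. Let $\mathcal C$ be the set of $C$-valued elements of $L_2([0,1];X)$, regarded as 1-periodic functions. It is closed and convex, and has diameter one. The formula
$$(\mathcal Tu)(s)=T(h)u(s-h/t)$$
defines a nonexpansive self-mapping of $\mathcal C$ that commutes with translations.

Let $u(s)=T(ts)x$ for $0\le s<1$. Then $\mathcal Tu=u$ on $[h/t,1)$, so $u$ and all its translates belong to $F_{\sqrt{h/t}}(\mathcal T)$. The average of these translates is the constant function $\sigma_tx$. The first assertion now follows from Lemma 2.3 and Theorem 3.3.

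For the second, use $u(s)=T^{\lfloor ms\rfloor}x$ and $(\mathcal Tu)(s)=Tu(s-1/m)$. $\square$

Thus, on a set of diameter one, $\sigma_tx$ is an $\varepsilon$-fixed point of $T(h)$ as soon as $t\ge h\exp(M\log^2(1/\varepsilon))$, for $0<\varepsilon\le\frac12$. The invariance of $C$ is essential here. It is not enough that the averaged part of the orbit stays in $C$.

**Corollary 3.2** *Let $X$ be the space of Theorem 3.2(ii). For infinitely many $m$ there are a compact convex set $C\subset X$ of diameter at most one, a nonexpansive $S:C\to X$ and a point $x$ with $x,Sx,\dots,S^mx\in C$, such that $z_m=\frac1m\sum_{k<m}S^kx$ satisfies*
$$\|z_m-Sz_m\|\ge(\log m)^{-M}.$$

*Proof* We use the notation of the proof of Theorem 3.2, with $N$ large. Let $\pi$ be the cyclic permutation with $\pi a_i=a_{i+1}$, the indices being taken modulo $n$. Since $\pi\Sigma=\Sigma$ and $F_{j,\pi e}=F_{j,e}\circ\pi^{-1}$, the mapping
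$$W(v,(F_j)_j)=(\pi v,(F_j\circ\pi^{-1})_j)$$
is a linear isometry of $X_N$. It fixes $(z,0)$.

Put $S=WT$, and let $m$ be a multiple of $n$ between $\delta_N^{-1/2}$ and $2\delta_N^{-1/2}$. Since $f$ vanishes for $|x|\ge\frac18$,
$$S^k(a_1,0)=((1-\delta_N)^ka_{k+1},0),\qquad0\le k\le m.$$
The mean $z_m$ of this orbit is within $2\sqrt{\delta_N}$ of $(z,0)$. By (3.9),
$$\|z_m-Sz_m\|\ge4\exp(-17AN)-4\sqrt{\delta_N}\ge2\exp(-17AN).$$
It remains to scale by $\frac12$ and to note that $\log m\ge\rho^N/2$. $\square$

**Corollary 3.3** *Let $1<p<\infty$ and $p\notin\{2,4\}$. Let $\gamma_n$ be the supremum of all $\gamma$ for which the gap of $n$ points, on sets of diameter at most one in $L_p$, is bounded by a constant times the $\gamma$th power of the defect. The constant may depend on $n$, $p$ and $\gamma$. Then $\exp(-Mn)\le\gamma_n\le\exp(-cn)$ for all large $n$.*

*Proof* The induction in Step 1 of the proof of Theorem 3.1 gives $\gamma_n\ge q^{-n}$, with $q=\max\{p,2\}$. Letting $B\to\infty$ in (3.5), with $n$ fixed, gives $\gamma_n\le\rho^{1-n/2}$, where $\rho=\min\{p,2\}^{1/4}$. $\square$

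**Remark 3.1** These results compare with earlier work as follows.

1. Theorem 3.1 shows that Zarantonello's inequality [3] has no analogue in $L_p$, $p\in(1,\infty)\setminus\{2,4\}$, with a Hölder modulus independent of the number of points. The doubly logarithmic modulus produced by Bruck's induction [5] is optimal there, up to its exponent.
2. Corollary 3.1 gives a rate for (1.2) in every $q$-uniformly convex space. In these spaces it replaces the rate of [6] by a quasi-polynomial one.
3. Corollary 3.2 shows that no argument valid for non-self mappings could have given this improvement.

**Remark 3.2** We have not matched the exponents in the upper and lower bounds of Theorems 3.1 and 3.2. The lower bound of Theorem 3.1 does not cover $p=4$. We also do not decide whether Corollary 3.1 holds with a polynomial rate in every $q$-uniformly convex space.

## References

1. Shimizu, T, Takahashi, W: Strong convergence to common fixed points of families of nonexpansive mappings. *J. Math. Anal. Appl.* **211**, 71-83 (1997)
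2. Jeong, JU: Fixed point solutions of generalized mixed equilibrium problems and variational inclusion problems for nonexpansive semigroups. *Fixed Point Theory Appl.* **2014**, Article 57 (2014)
3. Zarantonello, EH: Projections on convex sets in Hilbert space and spectral theory. In: *Contributions to Nonlinear Functional Analysis*, pp. 237-424. Academic Press, New York (1971)
4. Bruck, RE: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. *Isr. J. Math.* **32**, 107-116 (1979)
5. Bruck, RE: On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Isr. J. Math.* **38**, 304-314 (1981)
6. Freund, A, Kohlenbach, U: R.E. Bruck, proof mining and a rate of asymptotic regularity for ergodic averages in Banach spaces. arXiv:2204.04100 (2022)
7. Pisier, G: Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris Sér. A* **277**, 991-994 (1973)
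8. Ledoux, M, Talagrand, M: *Probability in Banach Spaces*. Springer, Berlin (1991)
9. Lindenstrauss, J, Tzafriri, L: *Classical Banach Spaces II: Function Spaces*. Springer, Berlin (1979)
10. Rudin, W: $L^p$-isometries and equimeasurability. *Indiana Univ. Math. J.* **25**, 215-228 (1976)
11. Bargmann, V: On a Hilbert space of analytic functions and an associated integral transform, Part I. *Commun. Pure Appl. Math.* **14**, 187-214 (1961)
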